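# Emphatic Temporal Difference Learning at Small Decay Rates: Tight Bias Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The ETD($\lambda,\beta$) algorithm of Hallak, Tamar, Munos and Mannor reduces the variance of off-policy evaluation by lowering a decay rate $\beta$. Its bias guarantee covers all policies only when $\beta>\gamma^2$. We determine the worst-case bias at smaller decay rates, for $n$ bounded features whose covariance is at least $\sigma I$, with $\sigma\le n^{-2}$. For most $\beta$ the bias is at most $\sigma^{-O(n)}$ times the approximation error, whatever the policies and the number of states. This is tight, even if an oracle tunes $\lambda$ and $\beta$. We then allow any procedure that combines the ETD equations of $k$ adaptively chosen small decay rates. For $k\le c\log n$, the optimal factor is $\exp(\Theta(k\,n^{1/k}\log(1/\sigma)))$. Thus a second decay rate replaces $n$ by $\sqrt n$ in the exponent. For $\sigma=n^{-2}$, a polynomial factor is possible with $\Theta(\log n)$ decay rates and no fewer.

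## 1 Introduction

Off-policy evaluation is the task of estimating the value function of a target policy from data collected by a behavior policy. With linear function approximation, temporal difference (TD) methods may diverge on this task, and their fixed point may be arbitrarily far from the value function (Kolter 2011).

Emphatic TD (ETD; Sutton, Mahmood and White 2016) restores stability by weighting each update with a trace of importance-sampling ratios. The trace often has infinite variance. Hallak et al. (2016) therefore made its decay rate $\beta$ a free parameter. They bounded the variance for small $\beta$ and the bias for large $\beta$, and proposed adaptive tuning of this trade-off as future work.

The two ranges need not overlap. Consider two actions, a uniform behavior policy and a deterministic target policy. Finite variance then requires $\beta<1/\sqrt2$, while the policy-independent bias bound requires $\beta>\gamma^2$, where $\gamma$ is the discount factor. Failure of the bound need not mean a large bias, however. In Kolter's example the bias explodes only near an isolated parameter value, so one may hope that tuning $\beta$ avoids the explosion.

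In this paper we determine how much such tuning can achieve. Let $n$ be the number of features, and restrict $\beta$ to any fixed interval $[0,\bar\beta]$ with $0<\bar\beta<\gamma^2$. We show that most decay rates in the interval do have a bias bound that is independent of the policies and of the number of states. The bound is exponential in $n$, and we construct a single problem on which every decay rate in the interval has an exponentially large bias.

Our main result concerns procedures that run $k$ decay rates and then select, average, extrapolate, or otherwise combine the resulting equations. The optimal exponent is of order $k\,n^{1/k}$. Least squares on $k$ random decay rates attains it, and no adaptive or randomized procedure improves on it. Tuning the bootstrapping parameter $\lambda$ as well leaves the power $n^{1/k}$ unchanged.

**Related Work:** Zhang and Whiteson (2022) pointed out that no $\beta$ may satisfy both conditions of Hallak et al. They truncate the trace instead, and Guan, Xu and Liang (2022) restart it. Neither work quantifies the bias at small $\beta$. For ordinary TD ($\beta=0$), Perdomo et al. (2022) show that estimators based on the TD moments fail when the TD matrix is singular. Amortila, Jiang and Szepesvári (2023) give optimal approximation factors in terms of its smallest singular value. That singular value is an input to their bounds, whereas we determine how small it can be as $\beta$ varies.

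Our example borrows two ideas. The first is a feature that grows by $1/\gamma$ along a transition (Amortila, Jiang and Xie 2020). The second is geometric error amplification (Wang, Foster and Kakade 2021). Those lower bounds use transition data that omit some states, while our examples are ergodic and the original ETD has bounded bias on them. To our knowledge, the upper bounds at small $\beta$ and the $k\,n^{1/k}$ law are new.

## 2 Preliminaries

Consider a finite MDP with discount factor $\gamma\in(0,1)$. The target policy has transition matrix $P$, reward vector $R$ and value function $V=(I-\gamma P)^{-1}R$. The behavior policy has stationary distribution $d>0$, and $\rho_t$ is the importance-sampling ratio at time $t$. We write $\|u\|_d^2=\sum_s d(s)u(s)^2$. Unmarked norms are Euclidean or spectral.

Let $\Phi$ have rows $\varphi(s)^\top$, where $\varphi(s)\in\mathbb R^n$. We call this an **$(n,\sigma)$-problem** if
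$$\|\varphi(s)\|\le1\ \text{ for all } s,\qquad \Phi^\top \mathrm{diag}(d)\,\Phi\succeq\sigma I .$$
The approximation error is $\varepsilon=\min_\theta\|V-\Phi\theta\|_\infty$, and $\bar\theta$ denotes a minimizer.

ETD($\lambda,\beta$) maintains the trace $F_t=\beta\rho_{t-1}F_{t-1}+1$ and gives the state at time $t$ the emphasis $\lambda+(1-\lambda)F_t$. Define
$$m_\beta^\top=\lambda d^\top+(1-\lambda)d^\top(I-\beta P)^{-1},\qquad Q=(1-\lambda)\gamma P(I-\gamma\lambda P)^{-1}.$$
The matrix $Q$ is nonnegative with row sums at most $\gamma$, and $I-Q=(I-\gamma\lambda P)^{-1}(I-\gamma P)$. The projected fixed-point equation of the algorithm is $A_\beta\theta=b_\beta$, where
$$A_\beta=\Phi^\top \mathrm{diag}(m_\beta)(I-Q)\Phi,\qquad b_\beta=\Phi^\top \mathrm{diag}(m_\beta)(I-Q)V. \tag{1}$$
We denote its solution by $\theta_\beta$ and suppress the dependence on $\lambda$. All our results concern these limiting equations.

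For $\lambda=0$ and $\gamma^2<\beta<1$, we have $m_\beta\ge d$ and $\sum_s m_\beta(s)=1/(1-\beta)$. Corollary 1 of Hallak et al. therefore gives
$$\|\Phi\theta_\beta-V\|_d\le\frac{\varepsilon}{\sqrt{(1-\beta)(1-\gamma^2/\beta)}}. \tag{2}$$

Throughout, we fix $\bar\beta\in(0,\gamma^2)$ and $\bar\lambda\in[0,1)$. Our examples also use a fixed action probability $p\in(0,\gamma^2)$. The letters $c$ and $K$ denote small and large positive constants that depend only on $\gamma,\bar\beta,\bar\lambda,p$, and may change from line to line.

**Remark 1.** The number $\bar\beta$ may be arbitrarily small. If $\bar\beta\max\rho<1$, then every trace with $\beta\le\bar\beta$ is bounded by $1/(1-\bar\beta\max\rho)$.

We need two basic facts. The second is the stability argument of Sutton, Mahmood and White (2016).

**Lemma 1.** *(a) $A_\beta$ is holomorphic for complex $|\beta|<1$, with $\|A_\beta\|\le 2/(1-|\beta|)$ and $\|b_\beta-A_\beta\bar\theta\|\le2\varepsilon/(1-|\beta|)$.*

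*(b) For $m=m_\gamma$ and every real vector $u$,*
$$2u^\top\mathrm{diag}(m)(I-Q)u\ge(1-\gamma)\|u\|_m^2+\|u\|_d^2 .$$

*Proof.* The Neumann series gives $\|m_\beta\|_1\le1/(1-|\beta|)$. The rows of $(I-Q)\Phi$ have norm at most $2$, and the entries of $(I-Q)(V-\Phi\bar\theta)$ have magnitude at most $2\varepsilon$. This proves (a). For (b), use $m^\top Q=m^\top-d^\top$ to obtain
$$2u^\top\mathrm{diag}(m)Qu\le\sum_{s,s'}m(s)Q(s,s')\big(u(s)^2+u(s')^2\big)\le(1+\gamma)\|u\|_m^2-\|u\|_d^2.\qquad\square$$

## 3 Bias of ETD($\lambda,\beta$) at Small Decay Rates

By Lemma 1, $A_\beta$ is a holomorphic function that is well conditioned at $\beta=\gamma$. This limits how singular it can be on $[0,\bar\beta]$.

Put $H=4/(1-\gamma)$, so that $\|A_\beta\|\le H$ for $|\beta|\le(1+\gamma)/2$. The *compression* of a matrix $A$ to a subspace $U$ is $O^\top AO$, where the columns of $O$ are an orthonormal basis of $U$.

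**Lemma 2.** *There is a constant $K_0$ with the following property. Let $U\subseteq\mathbb R^n$ be a subspace, let $T\ge1$, and set $\tau=(\sigma/2)^{K_0T}$. If $\beta$ is uniform on $[0,\bar\beta]$, then the compression of $A_\beta/H$ to $U$ has, in expectation, at most $(\dim U)/T$ singular values below $\tau$.*

The proof is in Appendix A. The lemma yields a bias bound without any contraction property.

**Theorem 1.** *Consider any $(n,\sigma)$-problem, any $\lambda\in[0,1]$ and any $\delta\in(0,1)$. For all $\beta\in[0,\bar\beta]$ outside a set of measure at most $\delta\bar\beta$, the matrix $A_\beta$ is invertible and*
$$\|\Phi\theta_\beta-V\|_\infty\le(2/\sigma)^{Kn/\delta}\,\varepsilon .$$

*Proof.* Apply Lemma 2 with $U=\mathbb R^n$ and $T=n/\delta$. With probability at least $1-\delta$, no singular value of $A_\beta/H$ is below $\tau$. Since $\|A_\beta(\theta_\beta-\bar\theta)\|\le H\varepsilon$, we get $\|\theta_\beta-\bar\theta\|\le\varepsilon/\tau$. The error is therefore at most $(1+1/\tau)\varepsilon$. $\square$

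We now show that the exponential dependence on $n$ is real. The following family of examples is used in all our lower bounds. It places arbitrary matrices $J_g$ inside $A_\beta$, and adds only a small multiple of the identity.

**Example 1.** Choose integers $\ell\ge1$ and $D\ge0$, a nonempty set $G$ of integer pairs $g=(j,h)$ with $0\le j\le h\le D$, and $n\times n$ matrices $J_g$ with $\|J_g\|\le1$.

*Dynamics.* For each $g=(j,h)$ and each $i\in\{1,\dots,2n\}$ there is a path of states $(g,i,t)$, for $t=0,\dots,h+\ell$. There is also a sink. The action *Advance* moves one step along the path, then to the sink, and then stays there. The action *Restart* moves to the first state of a uniformly random path. The target policy always advances. The behavior policy advances with probability $p$, so its chain is ergodic.

*Features.* Let $E_g=\big(5I-(I-J_g)^\top(I-J_g)\big)^{1/2}$, which satisfies $E_g\succeq I$. Define the $n\times2n$ matrices
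$$X=[\,I,\ 0\,],\qquad Y_g=[\,(I-J_g)^\top,\ E_g\,],\qquad Z_g=[\,-I,\ (I-J_g)E_g^{-1}\,].$$
They have norm at most $\sqrt5$, and
$$XX^\top=I,\quad XY_g^\top=I-J_g,\quad Y_gY_g^\top=5I,\quad XZ_g^\top=-I,\quad Y_gZ_g^\top=0. \tag{3}$$
Let $a=\gamma^{D+\ell}/3$. The sink has feature vector $0$, and
$$\varphi(g,i,t)=a\gamma^{-t}\cdot\begin{cases}0,&t<j,\\ Xe_i,&j\le t\le h,\\ Y_ge_i,&t>h.\end{cases}$$

*Rewards.* For $r=(r_g)_{g\in G}$ with $r_g\in\mathbb R^n$, set $W_r(g,i,t)=a\gamma^{-t}(Z_g^\top r_g)_i$ when $t>h$, and $W_r=0$ elsewhere. We use the value functions $V=\Phi\theta+W_r$, induced by the rewards $R=(I-\gamma P)V$. They satisfy $\varepsilon\le\|W_r\|_\infty\le\|r\|$.

To state the ETD equations of this example, define the following functions of $(\lambda,\beta)$, with $0^0=1$:
$$w_t=p^t+(1-\lambda)\sum_{u=0}^{t-1}p^u\beta^{t-u},\qquad \psi_{j,h}=\sum_{t=j}^h w_t\gamma^{-2t}\lambda^{h-t},$$
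$$\eta=\frac1{1-\lambda^\ell}\sum_{(j,h)\in G}\big(\lambda^\ell\psi_{j,h}+5\psi_{h+1,h+\ell}\big).$$
Note that $\eta>0$ for $\lambda,\beta\in[0,1)$. Fix $\varrho<1$ such that $\bar\lambda<\varrho$ and $\max(\bar\beta,p)<\varrho\gamma^2$.

**Lemma 3.** *(a) In Example 1 there is a scalar $a_\lambda>0$ such that, for $V=\Phi\theta+W_r$,*
$$A_\beta=a_\lambda\Big(\eta I+\sum_g\psi_gJ_g\Big),\qquad b_\beta=A_\beta\theta+a_\lambda\sum_g\psi_gr_g. \tag{4}$$
*The features have norm at most $1$, and their covariance is at least $\frac{(1-p)p^Da^2}{2n}I$.*

*(b) There are constants $c_0,c_1>0$ such that the following holds. Let $\sigma\le n^{-2}$, $1\le k\le c_0\log n$, $D<2k$ and $\ell=\lfloor\log\sigma/(8\log\gamma)\rfloor$. Then Example 1 is an $(n,\sigma)$-problem, and $|\eta|\le\sigma^{2c_1}$ for all complex $|\lambda|\le\varrho$, $|\beta|\le\varrho\gamma^2$.*

The calculation is in Appendix B.

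**Theorem 2.** *For $n\ge K$ and $\sigma\le n^{-2}$, there is an $(n,\sigma)$-problem with $\varepsilon\le\|V\|_\infty\le1$ that has the following property. For every $\lambda\in[0,\bar\lambda]$ and every $\beta\in[0,\bar\beta]$, all eigenvalues of $A_\beta$ are positive and*
$$\|\Phi\theta_\beta-V\|_d\ge\sigma^{-cn}.$$

*Proof.* Use Lemma 3 with $k=1$, $D=0$ and $G=\{(0,0)\}$, so that $\psi_{0,0}=1$. Let $J$ be the shift, with $(Jv)_i=v_{i+1}$ and $(Jv)_n=0$, and let $V=W_{e_n}$. By (4), the only eigenvalue of $A_\beta$ is $a_\lambda\eta>0$, and the fixed point solves $(\eta I+J)\theta_\beta=e_n$. Its first coordinate is $(-1)^{n-1}\eta^{-n}$. Hence
$$\|\Phi\theta_\beta-V\|_d\ge\sqrt\sigma\,\eta^{-n}-1. \tag{5}$$
Since $\eta\le\sigma^{2c_1}$, this is at least $\sigma^{-c_1n}$ for $n\ge K$. $\square$

The mean dynamics are thus stable throughout the parameter range, and they always converge to a poor solution. No selection rule helps, even one that knows $V$. Averaging the fixed points does not help either, because their first coordinates all have the same sign.

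In this example the ratios $\rho_t$ are independent, and
$$\mathbb EF_t^2=1+2\beta\,\mathbb EF_{t-1}+(\beta^2/p)\,\mathbb EF_{t-1}^2 .$$
The variance of the trace is therefore bounded exactly when $\beta<\sqrt p$. If $p<\gamma^4$ we may take $\bar\beta=\sqrt p$. Then *every* decay rate has either unbounded trace variance or exponentially large bias.

**Remark 2.** Theorem 2 of Hallak et al. states a problem-independent contraction modulus that, for fixed $\beta>0$, is below one when $\lambda$ is near $1$. For $\beta<\gamma^2$ this is contradicted by our Theorem 2. The step that fails is their Lemma 3, which takes the eigenvectors of $P$ to be orthonormal. The bound (2) does not rely on that lemma.

### 3.1 Numerical Illustration

Take the problem in the proof of Theorem 2 with $\gamma=0.99$, $p=1/2$, $\lambda=0$, $\ell=12$ and $n=20$. It has $521$ states and $\|V\|_\infty\le1$. Lemma 3(a) allows $\sigma=0.02/n$, within a constant factor of the largest possible value $1/n$. Here $\eta=5\gamma^{-24}\sum_{u=0}^{12}2^{-u}\beta^{12-u}$, which increases with $\beta$. Formula (5) gives the following values.

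| $\beta$ | $\eta$ | $\lVert\Phi\theta_\beta-V\rVert_d$ |
|---|---|---|
| $0$ | $0.0016$ | $>10^{54}$ |
| $0.5$ | $0.020$ | $>10^{32}$ |
| $1/\sqrt2$ | $0.34$ | $>10^{7}$ |

Every finite-variance decay rate thus has error above $10^7$. By (2), the original ETD, with $\beta=\gamma$, has error at most $100$.

## 4 The Trade-Off Between Bias and the Number of Decay Rates

Several traces can be run on the same trajectory, and their equations may together carry more information than any one fixed point. In this section $\lambda\in[0,\bar\lambda]$ is fixed.

A **$k$-rate procedure** chooses $\beta_1,\dots,\beta_k\in[0,\bar\beta]$ one at a time, and receives $(A_{\beta_i},b_{\beta_i})$ exactly after each choice. It then outputs any vector $\hat V$. It may be adaptive and randomized. It may also know the transitions, both policies and the features, but it has no other access to the rewards.

Let $\mathcal B_k(n,\sigma)$ be the infimum of all $B$ for which some $k$-rate procedure achieves $\|\hat V-V\|_d\le B\varepsilon$, with probability at least $1/2$, on every $(n,\sigma)$-problem.

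**Theorem 3.** *For $\sigma\le n^{-2}$ and $1\le k\le c\log n$,*
$$c\,k\,n^{1/k}\log\frac1\sigma\ \le\ \log\mathcal B_k(n,\sigma)\ \le\ K\,k\,n^{1/k}\log\frac1\sigma .$$
*The upper bound is attained by drawing $\beta_1,\dots,\beta_k$ independently and uniformly from $[0,\bar\beta]$ and computing*
$$\hat\theta\in\arg\min_\theta\sum_{i=1}^k\|A_{\beta_i}\theta-b_{\beta_i}\|^2 .$$
*More generally, for all $n,\sigma,k$ and $\delta\in(0,1)$, this estimate satisfies $\|\Phi\hat\theta-V\|_\infty\le(2/\sigma)^{Kk(n/\delta)^{1/k}}\varepsilon$ with probability at least $1-\delta$.*

*Proof of the upper bound.* Each new decay rate resolves all but a $1/T$ fraction of the directions that the earlier ones left unresolved. This use of a determinant to count dimensions is analogous to the subspace designs of Guruswami and Kopparty (2016).

Let $T=(n/\delta)^{1/k}$, let $\tau$ be as in Lemma 2, and write $\bar A_i=A_{\beta_i}/H$. Put $U_0=\mathbb R^n$. Given $U_{i-1}$, compress $\bar A_i$ to it. Let $U_i\subseteq U_{i-1}$ be spanned by the right singular vectors whose singular values are below $\tau$.

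Since $\beta_i$ is independent of $U_{i-1}$, Lemma 2 gives $\mathbb E\dim U_k\le n/T^k=\delta$. Hence $U_k=\{0\}$ with probability at least $1-\delta$.

On this event, write any $v\in\mathbb R^n$ as $v_1+\dots+v_k$ with $v_i\in U_{i-1}\cap U_i^\perp$. The vector $v_i+\dots+v_k$ lies in $U_{i-1}$, and its component orthogonal to $U_i$ is $v_i$. Therefore
$$\tau\|v_i\|\le\|\bar A_i(v_i+\dots+v_k)\|\le\|\bar A_iv\|+\sum_{j<i}\|v_j\|.$$
Set $x_0=\max_i\|\bar A_iv\|$ and $x_i=x_{i-1}+\|v_i\|$. Then $x_i\le(1+1/\tau)x_{i-1}$, so
$$\|v\|\le x_k\le(2/\tau)^k\max_i\|\bar A_iv\|. \tag{6}$$

By Lemma 1, the stacked vector $(b_{\beta_i}-A_{\beta_i}\bar\theta)_i$ has norm at most $\sqrt kH\varepsilon$. The stacked vector $(A_{\beta_i}(\hat\theta-\bar\theta))_i$ is an orthogonal projection of it. Applying (6) to $\hat\theta-\bar\theta$ gives
$$\|\Phi\hat\theta-V\|_\infty\le\big(1+\sqrt k\,(2/\tau)^k\big)\varepsilon\le(2/\sigma)^{KkT}\varepsilon .$$
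Taking $\delta=1/2$ bounds $\mathcal B_k$. $\square$

For the lower bound, we cancel $\eta$ at all the queried points by a small combination of the functions $\psi_g$. The next lemma is proved in Appendix C. Its case (ii) is needed only in Section 5.

**Lemma 4.** *Assume the conditions of Lemma 3(b), with $c_0$ small enough. Let $(\lambda_i,\beta_i)\in[0,\bar\lambda]\times[0,\bar\beta]$ for $i=1,\dots,k$. Suppose that either*

*(i) all $\lambda_i$ are equal and $G=\{(j,j):0\le j<k\}$, or*

*(ii) $G=\{(j,h):0\le j\le h<2k\}$.*

*Then some $z\in\mathbb R^G$ with at most $k$ nonzero entries and $\|z\|_1\le\sigma^{c_1}$ satisfies $\eta+\sum_gz_g\psi_g=0$ at all $k$ points.*

*Proof of the lower bound.* Use Example 1 with $D=2k-1$, with $\ell$ from Lemma 3(b), and with $G$ from case (i).

*Step 1: the matrices.* A nilpotent shift has an approximate eigenvector for every small number (see Trefethen and Embree 2005). We use a version with several shifts.

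For an integer $q\ge1$, let $\mathcal I$ be the set of multi-indices $\alpha\in\mathbb Z_{\ge0}^G$ that have total degree $|\alpha|<q$ and at most $k$ nonzero entries. Then
$$|\mathcal I|\le\binom{|G|}{k}\binom{q+k-1}{k}. \tag{7}$$
Here $|G|=k$, and we take $q=\lfloor kn^{1/k}/6\rfloor$. Since $n^{1/k}\ge e^{1/c}$ is large, we have $q\ge k$ and $|\mathcal I|\le(2eq/k)^k\le n$.

Identify $\mathcal I$ with a subset of the $n$ coordinates. Define $(J_gv)_\alpha=v_{\alpha+e_g}$ when $\alpha$ and $\alpha+e_g$ are both in $\mathcal I$, and set all other coordinates of $J_gv$ to zero. Then $\|J_g\|\le1$. The dynamics and features are now fixed, independently of the procedure.

*Step 2: a direction that the queries cannot see.* Given any $k$ queries, take $z$ from Lemma 4. Let $v_\alpha=\prod_gz_g^{\alpha_g}$ on $\mathcal I$, and let $v=0$ elsewhere. The coordinate $\alpha=0$ shows that $\|v\|\ge1$.

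Put $u_g=z_gv-J_gv$. Its coordinate $\alpha\in\mathcal I$ is zero if $\alpha+e_g\in\mathcal I$, and equals $z_gv_\alpha$ otherwise. Because $z$ has at most $k$ nonzero entries, the latter value can be nonzero only when $|\alpha|=q-1$. Hence $u=(u_g)_g$ satisfies
$$\|u\|\le\sum_g|z_g|\sum_{|\alpha|=q-1}|v_\alpha|\le\|z\|_1^q\le\frac1\Gamma,\qquad\text{where }\Gamma=\sigma^{-c_1q}.$$
By (4), the value function $\Phi v+W_u$ produces, at each of the $k$ queries, the answer
$$b=a_\lambda\Big(\eta+\sum_gz_g\psi_g\Big)v=0. \tag{8}$$

*Step 3: adaptivity and randomization.* We use a standard Gaussian argument from information-based complexity (Traub, Wasilkowski and Woźniakowski 1988). Draw a standard Gaussian vector $(\xi,r)\in\mathbb R^n\times\mathbb R^{n|G|}$ and let $V=\Gamma\Phi\xi+W_r$. Fix the internal randomness of the procedure.

The matrices $A_\beta$ do not depend on $(\xi,r)$. Each answer $b_{\beta_i}$ is a linear map of $(\xi,r)$, and the map is determined by the earlier answers. Given the answers so far, $(\xi,r)$ is a fixed vector plus a standard Gaussian in the common kernel of the maps used. This follows by induction: a new answer reveals exactly the component of that Gaussian orthogonal to the new kernel, and the remaining component is independent of it.

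By (8), the final kernel contains $(v,\Gamma u)$, where $\|\Gamma u\|\le1\le\|v\|$. Normalize this vector to a unit vector $(\xi',r')$, so that $\|\xi'\|\ge1/\sqrt2$. The corresponding change of value function, $\Delta=\Gamma\Phi\xi'+W_{r'}$, satisfies
$$\|\Delta\|_d\ge\Gamma\sqrt{\sigma/2}-1 .$$

Condition also on the component of $(\xi,r)$ orthogonal to $(\xi',r')$. Then $\hat V$ is fixed, and $V=V_0+t\Delta$ with $V_0$ fixed and $t$ standard normal. The values of $t$ with $\|\hat V-V\|_d\le\|\Delta\|_d/4$ lie in an interval of length $1/2$, which has probability less than $1/5$.

Separately, Markov's inequality gives $\varepsilon\le\|r\|\le2\sqrt{n|G|}$ with probability at least $3/4$. So for
$$B=\frac{\Gamma\sqrt{\sigma/2}-1}{8\sqrt{n|G|}},$$
the event $\|\hat V-V\|_d\le B\varepsilon$ has probability at most $1/5+1/4<1/2$. Averaging shows that the procedure succeeds with probability less than $1/2$ on some fixed reward vector. Therefore
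$$\log\mathcal B_k\ge\log B\ge(c_1q-K)\log(1/\sigma).$$
For $c$ small enough, $q$ is large enough that the right side is at least $\tfrac12c_1q\log(1/\sigma)$. $\square$

With logarithmically many decay rates the dependence on the features disappears. The next proposition extrapolates the equations to $\beta=\gamma$. It adapts the perturbation argument that Zhang and Whiteson (2022) use for truncated traces.

**Proposition 1.** *If $\gamma^k\le(1-\gamma)\sigma/4$, then $\mathcal B_k(n,\sigma)\le6(1-\gamma)^{-3/2}$.*

*Proof.* Take distinct $\beta_1,\dots,\beta_k\in[0,\bar\beta]$ and the Lagrange weights $\omega_i=\prod_{j\ne i}\frac{\gamma-\beta_j}{\beta_i-\beta_j}$, which sum to one. The interpolation error formula for $\beta\mapsto1/(1-\beta x)$ reads
$$\frac1{1-\gamma x}-\sum_i\frac{\omega_i}{1-\beta_ix}=\frac1{1-\gamma x}\prod_i\frac{(\gamma-\beta_i)x}{1-\beta_ix}.$$
The power series on the right has nonnegative coefficients, whose sum is at most $\gamma^k/(1-\gamma)$. Substitute $x=P$, and put $m=m_\gamma$ and $\tilde m=\sum_i\omega_im_{\beta_i}$. We obtain $\|\tilde m-m\|_1\le\sigma/4$.

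Every $u$ in the range of $\Phi$ satisfies $\sigma\|u\|_\infty^2\le\|u\|_d^2\le\|u\|_m^2$. Lemma 1(b) then gives
$$u^\top\mathrm{diag}(\tilde m)(I-Q)u\ge\tfrac{1-\gamma}2\|u\|_m^2+\tfrac12\|u\|_d^2-\tfrac\sigma2\|u\|_\infty^2\ge\tfrac{1-\gamma}2\|u\|_m^2 .$$
Hence $\sum_i\omega_i(A_{\beta_i}\theta-b_{\beta_i})=0$ has a unique solution $\tilde\theta$. For $u=\Phi(\tilde\theta-\bar\theta)$, the left side above equals
$$u^\top\mathrm{diag}(\tilde m)(I-Q)(V-\Phi\bar\theta)\le2\varepsilon\Big(\frac{\|u\|_m}{\sqrt{1-\gamma}}+\frac\sigma4\|u\|_\infty\Big)\le\frac{5\varepsilon\|u\|_m}{2\sqrt{1-\gamma}} .$$
So $\|u\|_d\le5\varepsilon(1-\gamma)^{-3/2}$, and the triangle inequality finishes the proof. $\square$

Since $kn^{1/k}\ge\log n$, Theorem 3 and Proposition 1 locate the transition.

**Corollary 1.** *Let $n\ge2$ and $\sigma=n^{-2}$. Then $\mathcal B_k\ge n^{c\log n}$ for $1\le k\le c\log n$, and $\mathcal B_k\le6(1-\gamma)^{-3/2}$ for $k\ge K\log n$.*

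The weights $\omega_i$ can be large, so Proposition 1 does not assert that the combined trace has small variance.

## 5 Tuning $\lambda$ Together with $\beta$

We now let each query be a pair $(\lambda_i,\beta_i)\in[0,\bar\lambda]\times[0,\bar\beta]$, and write $\mathcal B_k'(n,\sigma)$ for the optimal factor. The bound on $\lambda$ plays the same role as the bound on $\beta$. In Example 1, the eligibility weights $(\gamma\lambda)^t\rho_1\cdots\rho_t$ have second moments $(\gamma^2\lambda^2/p)^t$. These decay only when $\lambda<\sqrt p/\gamma$, and $\sqrt p/\gamma<1$.

**Theorem 4.** *For $\sigma\le n^{-2}$, $k\ge1$ and $n\ge(Kk)^k$,*
$$c\,n^{1/k}\log\frac1\sigma\ \le\ \log\mathcal B'_k(n,\sigma)\ \le\ K\,k\,n^{1/k}\log\frac1\sigma .$$

*Proof.* For $K$ large, the hypothesis implies $k\le c\log n$. The upper bound then follows from Theorem 3.

For the lower bound, use the set $G$ of Lemma 4(ii), which has $|G|\le3k^2$, and take $q=\lfloor n^{1/k}/50\rfloor\ge k$. By (7),
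$$|\mathcal I|\le(3ek)^k(2eq/k)^k=(6e^2q)^k\le n .$$
The matrices $J_g$ can therefore be defined as in Step 1. Steps 2 and 3 use only equation (4) and the conclusion of Lemma 4, and both hold when $\lambda$ varies between queries. They give $\log\mathcal B'_k\ge(c_1q-K)\log(1/\sigma)$. The claim follows once the constant in the hypothesis, and hence $q$, is large enough. $\square$

For every fixed $k$, the second tuning parameter thus changes the logarithm of the optimal factor by at most a constant multiple.

## 6 Conclusion

We have determined how far the bias guarantee of ETD($\lambda,\beta$) extends to small decay rates. A bound for general policies holds at most decay rates, but it is exponential in the number of features, and no choice of parameters in the range avoids this. Combining $k$ decay rates lowers the exponent to order $k\,n^{1/k}$, and no further. For $\sigma=n^{-2}$, logarithmically many rates remove the dependence on $n$.

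Our constants are not sharp in $\gamma$ and $\bar\beta$, and a factor of $k$ separates the two bounds of Theorem 4. It also remains to analyze the least-squares procedure with finite samples.

## Appendix A: Proof of Lemma 2

We first prove a scalar estimate of the classical Cartan type (see Levin 1996). Let $\gamma'=(1+\gamma)/2$. Suppose that $f$ is holomorphic in the unit disc, that $|f|\le1$ on $|z|\le\gamma'$, and that $f(\gamma)\ne0$. We claim that, for $\beta$ uniform on $[0,\bar\beta]$,
$$\mathbb E\log\frac1{|f(\beta)|}\le K\log\frac1{|f(\gamma)|}. \tag{9}$$

The map $z\mapsto\gamma'(z-\gamma)/(\gamma'^2-\gamma z)$ takes the disc of radius $\gamma'$ onto the unit disc and takes $\gamma$ to $0$. It takes $\beta$ to a real random variable $x$ with bounded density and $|x|\le t$, where $t=\gamma/\gamma'<1$.

In the new variable, $f$ is holomorphic near the closed unit disc. It is therefore a product of finitely many factors $B_\zeta(x)=(x-\zeta)/(1-\bar\zeta x)$, with $0<|\zeta|<1$, and a function $f_0$ with no zeros in the open disc. The maximum principle gives $|f_0|\le1$. Both sides of (9) add over factors, so we treat each factor separately.

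For $f_0$, Harnack's inequality for the nonnegative harmonic function $-\log|f_0|$ gives (9) with constant $(1+t)/(1-t)$.

For $B_\zeta$, the logarithm on the right side of (9) is $\log(1/|\zeta|)$. If $|\zeta|\ge(1+t)/2$, then
$$\log\frac1{|B_\zeta(x)|}=\frac12\log\Big(1+\frac{(1-|\zeta|^2)(1-x^2)}{|x-\zeta|^2}\Big)\le\frac{2(1-|\zeta|^2)}{(1-t)^2}\le\frac4{(1-t)^2}\log\frac1{|\zeta|}.$$
Otherwise $\log(1/|\zeta|)\ge\log\frac2{1+t}$, while
$$\mathbb E\log\frac1{|B_\zeta(x)|}\le\mathbb E\log\frac2{|x-\mathrm{Re}\,\zeta|}\le K,$$
because $x$ has bounded density. This proves (9).

Now let $f(\beta)=\det(O^\top A_\beta O/H)$, where $O$ is an orthonormal basis matrix of $U$. Lemma 1(a) gives $|f|\le1$ on $|\beta|\le\gamma'$. Lemma 1(b) gives $v^\top A_\gamma v\ge\sigma\|v\|^2/2$. So every singular value of $O^\top A_\gamma O$ is at least $\sigma/2$, and $|f(\gamma)|\ge(\sigma/(2H))^{\dim U}$.

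Let $s_j(\beta)\le1$ be the singular values of $O^\top A_\beta O/H$. By (9),
$$\mathbb E\sum_j\log\frac1{s_j(\beta)}\le K\dim U\,\log\frac{2H}\sigma\le K_0\dim U\,\log\frac2\sigma .$$
Every term is nonnegative, and each $s_j<\tau$ contributes more than $K_0T\log(2/\sigma)$. The lemma follows. $\square$

## Appendix B: Proof of Lemma 3

(a) Let $N=2n|G|$ be the number of paths. The first state of a path is entered only by restarting, so $d(g,i,t)=(1-p)p^t/N$. The target policy only advances, so $m_\beta(g,i,t)=(1-p)w_t/N$.

The features have norm at most $\sqrt5/3<1$. The states with $t=j$ already contribute at least $\frac{(1-p)p^Da^2}{2n}I$ to the covariance.

Fix $g=(j,h)$, and put $x=X^\top\theta$ and $y=Y_g^\top\theta+Z_g^\top r_g$. On path $i$, the function $V$ equals $a\gamma^{-t}x_i$ for $j\le t\le h$ and $a\gamma^{-t}y_i$ for $t>h$. From time $j$ on, $(I-\gamma P)V$ can be nonzero at only two states. It equals $a\gamma^{-h}(x_i-y_i)$ at $t=h$, and $a\gamma^{-h-\ell}y_i$ at $t=h+\ell$. Applying $(I-\gamma\lambda P)^{-1}$ gives
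$$[(I-Q)V](g,i,t)=a\gamma^{-t}\cdot\begin{cases}\lambda^{h-t}\big(x_i-(1-\lambda^\ell)y_i\big),&j\le t\le h,\\ \lambda^{h+\ell-t}y_i,&t>h.\end{cases}$$
All remaining states have zero features. Substituting into (1),
$$b_\beta=\frac{(1-p)a^2}N\sum_g\Big[\psi_{j,h}\big(Xx-(1-\lambda^\ell)Xy\big)+\psi_{h+1,h+\ell}\,Y_gy\Big].$$
By (3), we have $Xx=\theta$, $Xy=(I-J_g)\theta-r_g$ and $Y_gy=5\theta$. With $a_\lambda=(1-\lambda^\ell)(1-p)a^2/N$, this gives
$$b_\beta=a_\lambda\Big(\eta\theta+\sum_g\psi_g(J_g\theta+r_g)\Big).$$
Since $b_\beta=A_\beta\theta$ when $r=0$, both identities in (4) follow.

(b) Let $L=\log(1/\sigma)$. The hypotheses give $1\le k\le c_0L/2$, so $L$ is large and $\ell\ge1$ when $c_0$ is small. They also give $1/n\ge\sigma^{1/2}$ and $\gamma^{2\ell}\ge\sigma^{1/4}$. The covariance bound in (a) is thus at least
$$\tfrac1{18}(1-p)(p\gamma^2)^{2k}\,\sigma^{3/4},$$
which is at least $\sigma$ when $c_0$ is small.

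For $|\lambda|\le\varrho$ and $|\beta|\le\varrho\gamma^2$, we have $|w_t|\gamma^{-2t}\le(2t+1)\varrho^t$. Hence $|\psi_{j,h}|\le(h+1)^2\varrho^h$. Put $c_1=\log\varrho/(24\log\gamma)$, so that $\varrho^\ell\le\sigma^{3c_1}/\varrho$. Since $|G|\le3k^2$,
$$|\eta|\le\frac{6|G|(D+\ell+1)^2\varrho^\ell}{1-\varrho}\le KL^4\sigma^{3c_1}\le\sigma^{2c_1}$$
for large $L$. The constant $c_1$ does not change if $c_0$ is decreased. $\square$

## Appendix C: Proof of Lemma 4

Let $f$ be holomorphic near the disc $|x|\le x^*$, real on the real axis, and bounded by $f^*$ on that disc. Let $x_1,\dots,x_k\in[0,\bar x]$, where $\bar x<x^*\le1$. Newton's interpolating polynomial, which also allows repeated nodes, is
$$\sum_{j=0}^{k-1}\Big(\frac1{2\pi\mathrm i}\oint_{|\zeta|=x^*}\frac{f(\zeta)\,d\zeta}{\prod_{i\le j+1}(\zeta-x_i)}\Big)\prod_{i\le j}(x-x_i).$$
The $j$th bracket has magnitude at most $f^*(x^*-\bar x)^{-j-1}$. The coefficients of the $j$th product have absolute sum at most $2^j$. So the interpolant has real coefficients with absolute sum at most $K^kf^*$.

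Applying the formula in each of two variables gives the same type of bound for a function on a product of two discs. That interpolant has degree less than $k$ in each variable and agrees with the function on the whole grid of nodes.

In both cases below we use $w_0=1$ and $w_j-pw_{j-1}=(1-\lambda)\beta^j$ for $j\ge1$.

*Case (i).* Interpolate $\beta\mapsto-\eta(\lambda,\beta)$ at $\beta_1,\dots,\beta_k$, with $x^*=\varrho\gamma^2$. Since $w_j=\gamma^{2j}\psi_{j,j}$, each monomial $\beta^j$ with $j<k$ is a combination of the $\psi_g$ with absolute coefficient sum at most $2/(1-\bar\lambda)$. By Lemma 3(b), we obtain a solution $z$ with $\|z\|_1\le K^k\sigma^{2c_1}$. It has only $k$ entries.

*Case (ii).* Interpolate $-\eta/(1-\lambda)$ in both variables, with radii $\varrho$ and $\varrho\gamma^2$, and multiply by $1-\lambda$. At the $k$ points, this expresses $-\eta$ through the functions $(1-\lambda)\beta^j\lambda^u$ with $j,u<k$. These equal $(w_j-pw_{j-1})\lambda^u$ for $j\ge1$, and $w_0\lambda^u-w_0\lambda^{u+1}$ for $j=0$. Moreover, whenever $j+u<2k$,
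$$w_j\lambda^u=\gamma^{2j}\big(\psi_{j,j+u}-\psi_{j+1,j+u}\big),$$
where an empty sum is zero. We again obtain a solution $z$ with $\|z\|_1\le K^k\sigma^{2c_1}$.

It remains to make this $z$ sparse. If it has more than $k$ nonzero entries, the corresponding vectors $(\psi_g(\lambda_i,\beta_i))_{i\le k}\in\mathbb R^k$ are linearly dependent. Move $z$ along the dependency, in a direction that does not increase $\|z\|_1$, until an entry vanishes. The $k$ equations are preserved. Repeating this leaves at most $k$ nonzero entries.

In both cases, $k\le c_0\log(1/\sigma)$ gives $K^k\le\sigma^{-c_1}$ once $c_0$ is small enough. Hence $\|z\|_1\le\sigma^{c_1}$. $\square$
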